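\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\gap}{\operatorname{gap}}

\title{Optimistic Policy Iteration with Linear Function Approximation: The Exact Convergence Threshold for MDPs and Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimistic policy iteration in Markov Decision Processes (MDPs) and zero-sum Markov games when all states share one linear approximation and only the optimal value function is assumed to be representable. Each iteration plays a greedy trajectory and makes a Monte Carlo or TD($\lambda$) update at every visited state, with weight $K^k$ on the $k$th state. We find the exact threshold on $K$. Above it, the algorithm converges almost surely to the optimal value function for every choice of features. Below it, one feature on a binary tree can hold the algorithm at the wrong action in every decision state. On an acyclic graph $K$ can always be taken above the threshold, which answers a question of Lubars, Winnicki, Livesay and Srikant. We also obtain an error bound for inexact features, versions for Sarsa($\lambda$) and for nonlinear regression, and a characterization of the graphs on which a choice of start distribution can replace the weights.
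\end{abstract}

\section{Introduction}

Optimistic policy iteration (OPI) improves its policy after every simulated trajectory, without waiting for an accurate evaluation \cite{ndp}. Tsitsiklis \cite{tsitsiklis} proved that the synchronous, tabular version converges. In practice one updates the states that the trajectory happens to visit, and the values are stored in a function approximator. The training of the value network in AlphaZero \cite{alphazero} has both of these properties.

Lubars, Winnicki, Livesay and Srikant \cite{source} proved that tabular OPI with trajectory updates converges when the transient states form an acyclic graph. They extended this to alternating games, and to aggregation of states that have equal optimal values and equal depth. They left open the case of linear function approximation, where all we know is that $J^*(i)=\phi(i)^T\theta^*$ for some $\theta^*$.

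Their proof works backward from the end of the game. The values of late states converge first, the decisions leading to those states then become correct, and so on. Shared parameters destroy this order. A wrong decision corrupts the returns observed before it, fitting those returns changes the values of later states, and the changed values can sustain the wrong decision. In this paper we determine exactly how strong this feedback can be, and how much weight the later states need in order to overcome it.

\subsection{Main Contributions and Related Work}

Let $\alpha$ be the discount factor, and let $\sigma^2$ bound the $\chi^2$-divergence between the transition laws of two actions at the same state. A finite $\sigma$ exists under the assumptions of \cite{source}. Give the $k$th state of each trajectory the weight $K^k$. We show that the convergence threshold for optimistic TD($\lambda$) is
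\begin{equation}\label{eq:threshold}
K^*=\alpha^2s^2,\qquad s=\frac{\sqrt{\sigma^2+(1-\lambda)^2}+\sqrt{\sigma^2+(1+\lambda)^2}}{2}.
\end{equation}
\begin{itemize}
\item If $K>K^*$, the algorithm converges for all features that span $J^*$, in MDPs, alternating games and simultaneous-move games. For other features, the error is bounded in terms of the approximation error of $J^*$ alone (Theorem~\ref{thm:conv}). One fixed schedule works on all acyclic problems (Corollary~\ref{cor:universal}).
\item If $K<K^*$, it can fail on a tree with two actions and one feature. No other sequence of weights improves the required ratio of last weight to first by more than a constant factor (Theorem~\ref{thm:fail}). In particular, the unweighted algorithm can fail on acyclic MDPs.
\item For unweighted first-visit Monte Carlo updates, a start distribution that guarantees convergence exists if and only if no decision between different successors lies on a cycle (Theorem~\ref{thm:graph}).
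\item With a somewhat larger $K$, the linear update can be replaced by any no-regret regression method (Theorem~\ref{thm:regret}).
\end{itemize}

Tabular results related to \cite{source} include the feed-forward convergence theorem of \cite{wang} and the counterexamples of \cite{oliviers}. With features and a fixed policy, the basic result is the TD($\lambda$) theorem of Tsitsiklis and Van Roy \cite{tvr}. Theorem~\ref{thm:conv} is a counterpart for control, and its constant reduces to theirs when $\sigma=0$ and $K=1$. Winnicki and Srikant \cite{ws1,ws2} analyze Monte Carlo policy iteration with features and lookahead. Their error bounds involve the value functions of other policies besides the optimal one.

For Sarsa, known results give convergence when the policy is a sufficiently slowly varying function of the estimate \cite{perkins,melo}, or convergence to a region \cite{gordon}. The sufficient condition of Melo, Meyn and Ribeiro \cite{melo} for Q-learning compares second moments under two policies, and our case $\lambda=0$, $K=1$ is of the same kind. It is also known that greedy policies and approximation can together produce bad limits \cite{young,gopalan}. To our knowledge, the exact boundary is new, and so is convergence for arbitrary shared features on undiscounted acyclic games.

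If each depth has its own parameters, one can fit them backward, as in \cite{psdp,source}. For MDPs with few actions and linear $J^*$, TensorPlan \cite{tensorplan} needs only polynomially many simulator queries, using a global search over parameters. Our subject is the usual incremental algorithm, and we do not improve on that query bound. Reweighting updates to obtain stability is the idea of emphatic TD \cite{emphatic} in off-policy evaluation, and starting near the end of a task is the idea of reverse curricula \cite{florensa}. The change of variables in Lemma~\ref{lem:key} is the standard one that relates passivity to small gain in feedback theory \cite{desoer}.

\section{Definitions and Assumptions}

The state space is $S=\{1,\dots,n\}$, together with a cost-free terminal state $0$ at which all value functions vanish. At state $i$, the two players choose an action pair $u$ from a finite set $\A(i)=\A_1(i)\times\A_2(i)$. Player 1 pays the cost $c(i,u)\in\mathbb{R}$ to player 2, and the next state is $j$ with probability $P_{ij}(u)$. Costs are discounted by $\alpha\in(0,1]$. An MDP is the case in which player 2 never has a choice. In an alternating game, only one player has a choice at each state.

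The reachability graph $G$ has an edge $(i,j)$ when $P_{ij}(u)>0$ for some $u$. Trajectories start from a distribution $p$ on $S$. Our first two assumptions are those of \cite{source}.

\begin{assumption}\label{as:reach}
Every state of $S$ can be reached in $G$ from the support of $p$.
\end{assumption}

\begin{assumption}\label{as:support}
At each state, all actions have the same set of possible successors.
\end{assumption}

Under Assumption~\ref{as:support} we can fix a finite $\sigma$ such that
\begin{equation}\label{eq:sigma}
\sum_{j:P_{ij}(v)>0}\frac{(P_{ij}(u)-P_{ij}(v))^2}{P_{ij}(v)}\le\sigma^2\qquad\text{for all } i\in S,\ u,v\in\A(i).
\end{equation}
The left side is jointly convex in the two distributions, so \eqref{eq:sigma} also holds for mixtures of actions.

The last assumption makes the values and the weighted updates finite. Here $K>0$ is the weight parameter of the algorithm.

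\begin{assumption}\label{as:finite}
One of the following holds:
(a) the subgraph of $G$ on $S$ is acyclic;
(b) state $0$ can be reached from every state, and $K\le1$;
(c) $\alpha<1$ and $K<1$.
\end{assumption}

Only case (a) leaves $K$ unrestricted.

\section{Reinforcement Learning Preliminaries}

A policy $\mu=(\mu^1,\mu^2)$ is a pair of stationary mixed strategies. Write $P_\mu$ for its transition matrix, $c_\mu$ for its expected cost and $J^\mu$ for its value function. Let $T_\mu J=c_\mu+\alpha P_\mu J$. Let $(TJ)(i)$ be the value of the matrix game with entries $c(i,u)+\alpha\sum_jP_{ij}(u)J(j)$. Under our assumptions, the optimal value function $J^*$ is the unique fixed point of $T$ \cite{shapley,patek}.

A policy is \emph{greedy} for $J$ if it is a saddle point of each of these matrix games. In that case $T_\mu J=TJ$. We measure the quality of a policy by
\[
\gap(\mu)=\max_{\nu}\,p^TJ^{(\mu^1,\nu)}-\min_{\nu}\,p^TJ^{(\nu,\mu^2)} .
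\]
In an MDP this is $p^T(J^\mu-J^*)$.

\begin{lemma}\label{lem:mix}
For every $J$ there is a matrix $\tilde P$, whose $i$th row is a mixture of the rows $P_{i\cdot}(u)$, such that $TJ-J^*=\alpha\tilde P(J-J^*)$.
\end{lemma}

\begin{proof}
The values of two matrix games differ by an amount between the smallest and the largest difference of their entries. So $(TJ-TJ^*)(i)$ is a convex combination of the numbers $\alpha\sum_jP_{ij}(u)(J-J^*)(j)$.
\end{proof}

We use the following consequence of the Robbins--Siegmund theorem \cite{rs}. Here $\F_t$ is the history before iteration $t$ is simulated, and $|\cdot|$ is the Euclidean norm.

\begin{lemma}\label{lem:sa}
Let $\theta_{t+1}=\theta_t+\gamma_t\xi_t$ and $V_t=|\theta_t-\theta^*|^2$. Suppose that there are deterministic $c_0>0$ and $C_t$ such that, for all $t$ beyond some fixed time,
\[
(\theta_t-\theta^*)^T\E[\xi_t\mid\F_t]\le-c_0V_t,\qquad \E[|\xi_t|^2\mid\F_t]\le C_t(1+V_t).
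\]
If $\sum_t\gamma_t=\infty$ and $\sum_tC_t\gamma_t^2<\infty$, then $\theta_t\to\theta^*$ almost surely.
\end{lemma}

\begin{proof}
We have $\E[V_{t+1}\mid\F_t]\le(1+C_t\gamma_t^2)V_t-2c_0\gamma_tV_t+C_t\gamma_t^2$. By \cite{rs}, almost surely $V_t$ converges and $\sum_t\gamma_tV_t<\infty$. The limit must therefore be zero.
\end{proof}

\section{The Algorithm}

Each state has a feature vector $\phi(i)$. These vectors are the rows of a matrix $\Phi$ with linearly independent columns. The estimate at iteration $t$ is $J_t=\Phi\theta_t$, and $\theta_0$ is an arbitrary deterministic vector. The step sizes $\gamma_t>0$ are deterministic, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.

At iteration $t$, choose a greedy policy $\mu_t$ for $J_t$, breaking ties in any way that depends only on the past. Draw $X_0$ from $p$ and simulate $X_0,U_0,X_1,U_1,\dots$ under $\mu_t$ until the time $\tau\le\infty$ at which state $0$ is reached. Let
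\[
\delta_k=c(X_k,U_k)+\alpha J_t(X_{k+1})-J_t(X_k).
\]
For a fixed $\lambda\in[0,1]$, the update is
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t+\gamma_t\xi_t,\qquad
\xi_t=\sum_{k<\tau}K^k\phi(X_k)\sum_{k\le m<\tau}(\alpha\lambda)^{m-k}\delta_m .
\end{equation}
When $\lambda=1$, the inner sum is the observed return from time $k$ minus $J_t(X_k)$. When in addition $K=1$, the graph is acyclic and the features are indicators of states, \eqref{eq:update} is the algorithm of \cite{source} with deterministic step sizes.

To write the mean of the update, define
\[
d_\mu(i)=\sum_{k\ge0}K^k\Pr\nolimits_\mu(X_k=i),\qquad
\langle f,f'\rangle_\mu=\sum_{i\in S}d_\mu(i)f(i)f'(i),
\]
and let $\|\cdot\|_\mu$ be the corresponding norm. Shifting the time index by one gives, for every $f$,
\begin{equation}\label{eq:shift}
\sum_{i\in S}d_\mu(i)\,(P_\mu f^2)(i)\le\frac1K\|f\|_\mu^2 .
\end{equation}
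By the Markov property,
\begin{equation}\label{eq:mean}
\E[\xi_t\mid\F_t]=\sum_{i\in S}d_{\mu_t}(i)\phi(i)g_t(i),\qquad
g_t=(I-\alpha\lambda P_{\mu_t})^{-1}(TJ_t-J_t).
\end{equation}

Every edge of $G$ has probability bounded away from zero, uniformly over policies. Hence $\tau\le n$ in case (a) of Assumption~\ref{as:finite}, and $\tau$ has a uniform geometric tail in case (b). In case (c), both sums in \eqref{eq:update} are dominated by geometric series. Together with Assumption~\ref{as:reach}, this gives constants for which
\begin{equation}\label{eq:moments}
0<d_{\min}\le d_\mu(i)\le d_{\max}<\infty,\qquad \E[|\xi_t|^2\mid\F_t]\le C(1+|\theta_t|^2).
\end{equation}

\section{Main Result}

Write $s_\pm=\sqrt{\sigma^2+(1\pm\lambda)^2}$, so that $s=(s_-+s_+)/2$. The triangle inequality gives $s\ge\sqrt{1+\sigma^2}$. The approximation error of the features is
\[
\mathcal{E}=\min_\theta\,\sup_\mu\|\Phi\theta-J^*\|_\mu .
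\]

\begin{theorem}\label{thm:conv}
Suppose that Assumptions \ref{as:reach}--\ref{as:finite} hold and $K>\alpha^2s^2$. Let
\[
\kappa=\frac{\sqrt K-\alpha\lambda/s}{\sqrt K-\alpha s}.
\]
\begin{enumerate}
\item[(a)] If $J^*=\Phi\theta^*$, then $\theta_t\to\theta^*$ and $\gap(\mu_t)\to0$ almost surely.
\item[(b)] For arbitrary features,
\[
\limsup_{N\to\infty}\ \frac{\sum_{t<N}\gamma_t\,\E\|J_t-J^*\|_{\mu_t}^2}{\sum_{t<N}\gamma_t}\le\kappa^2\mathcal{E}^2 .
\]
\item[(c)] Whenever $\mu$ is greedy for $J$,
\[
\gap(\mu)\le\frac{4\alpha\sigma}{\sqrt{K-\alpha^2(1+\sigma^2)}}\,\|J-J^*\|_\mu .
\]
\end{enumerate}
\end{theorem}

The constants in (b) and (c) do not depend on the features or on the number of states. For $\sigma=0$ and $K=1$ we get $\kappa=(1-\alpha\lambda)/(1-\alpha)$, the constant of \cite{tvr}. On acyclic graphs, the algorithm does not need to know $\sigma$ or the depth.

\begin{corollary}\label{cor:universal}
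Take $\gamma_t=1/(t+1)$, and use $K_t=\ln(t+3)$ in place of $K$ at iteration $t$. Then $J_t\to J^*$ almost surely on every acyclic MDP or game satisfying Assumptions \ref{as:reach} and \ref{as:support}, for every $\lambda\in[0,1]$ and all features that span $J^*$.
\end{corollary}

Our second theorem shows that the threshold is exact. It allows arbitrary weights.

\begin{theorem}\label{thm:fail}
Fix $\sigma>0$, $\lambda\in[0,1]$, $\alpha\in(0,1]$, $H\ge1$, $\beta>0$ and the step sizes. Replace $K^k$ in \eqref{eq:update} by positive weights $\omega_0,\dots,\omega_H$ with
\begin{equation}\label{eq:badweights}
\frac{\omega_H}{\omega_0}<\frac{s_-^2}{4s^2}\,(\alpha s)^{2H}.
\end{equation}
There exist a two-action MDP on the binary tree of depth $H$ satisfying Assumptions \ref{as:reach}--\ref{as:finite} and \eqref{eq:sigma}, a single feature that spans $J^*$, and an initial parameter, with the following property. With probability at least $1-\beta$, every policy $\mu_t$ takes the suboptimal action at every internal node.
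\end{theorem}

If $\omega_k=K^k$ with $K<\alpha^2s^2$, then \eqref{eq:badweights} holds for large $H$. The two theorems therefore decide every $K$ except $K^*$ itself. Since $K=(1+1/H)K^*$ suffices, they also determine the smallest safe ratio $\omega_H/\omega_0$ up to a factor independent of $H$. When $\alpha s>1$, exponentially growing weights cannot be avoided.

For the unweighted algorithm, the condition $\alpha s<1$ can be rewritten as
\[
\alpha^2\sigma^2<(1-\alpha^2)(1-\alpha^2\lambda^2).
\]
As $\alpha\to1$, TD(0) tolerates $\sigma$ of order $\sqrt{1-\alpha}$, while Monte Carlo updates tolerate only $\sigma$ of order $1-\alpha$. Thus $\lambda=1$, which has the best error bound in policy evaluation, has the most demanding convergence condition in control.

\section{Proof of the Main Result}

Let $e=J-J^*$ be the current error and let $g$ be the mean correction in \eqref{eq:mean}. The update moves toward $J^*$ when $\langle e,g\rangle_\mu<0$, which is the same as $\|e+g\|_\mu<\|e-g\|_\mu$. The Bellman equation expresses $e+g$ at one state in terms of $e-g$ and $e+g$ at the next state. Cauchy--Schwarz bounds the two coefficients by $\alpha s_-/2$ and $\alpha s_+/2$, and the weights contribute a factor $1/\sqrt K$. This proves convergence. For the converse, we build a tree on which each of these applications of Cauchy--Schwarz is an equality.

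\subsection{The mean update}

\begin{lemma}\label{lem:key}
Let $K>\alpha^2s^2$ and let $\mu$ be greedy for $J$. Put $e=J-J^*$, $g=(I-\alpha\lambda P_\mu)^{-1}(TJ-J)$ and $z=\max(\|e\|_\mu,\|g\|_\mu)$. Then $\langle e,g\rangle_\mu\le-z^2/\kappa$.
\end{lemma}

\begin{proof}
Take $\tilde P$ from Lemma~\ref{lem:mix}, and let $L_{ij}=\tilde P_{ij}/(P_\mu)_{ij}$ on the edges of $G$. When $j$ is drawn from the $i$th row of $P_\mu$, the ratio $L_{ij}$ has mean $1$ and variance at most $\sigma^2$. Hence
\begin{equation}\label{eq:Lmoments}
\sum_j(P_\mu)_{ij}(L_{ij}\pm\lambda)^2\le s_\pm^2 .
\end{equation}
By definition, $g=TJ-J+\alpha\lambda P_\mu g=\alpha\tilde Pe-e+\alpha\lambda P_\mu g$. Set $a=e-g$ and $b=e+g$. Substituting $e=(a+b)/2$ and $g=(b-a)/2$ gives
\begin{equation}\label{eq:scatter}
b(i)=\alpha(\tilde Pe+\lambda P_\mu g)(i)=\frac\alpha2\sum_j(P_\mu)_{ij}\big[(L_{ij}-\lambda)a(j)+(L_{ij}+\lambda)b(j)\big].
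\end{equation}
By Cauchy--Schwarz and \eqref{eq:Lmoments},
\[
|b(i)|\le\frac\alpha2\Big(s_-\sqrt{(P_\mu a^2)(i)}+s_+\sqrt{(P_\mu b^2)(i)}\Big).
\]
Taking norms and using \eqref{eq:shift},
\[
\|b\|_\mu\le\frac{\alpha}{2\sqrt K}\big(s_-\|a\|_\mu+s_+\|b\|_\mu\big).
\]
Therefore $\|b\|_\mu\le\rho\|a\|_\mu$, where $\rho=\alpha s_-/(2\sqrt K-\alpha s_+)$. The hypothesis on $K$ gives $0\le\rho<1$. Since $s_+-s_-=2\lambda/s$, we have $(1+\rho)/(1-\rho)=\kappa$. Finally $z\le(1+\rho)\|a\|_\mu/2$, so
\[
-\langle e,g\rangle_\mu=\frac{\|a\|_\mu^2-\|b\|_\mu^2}{4}\ge\frac{1-\rho^2}{4}\|a\|_\mu^2\ge\frac{z^2}{\kappa}.\qedhere
\]
\end{proof}

\subsection{Convergence above the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
We begin with (c). Let $e=J-J^*$, and let $\pi=(\mu^1,\nu)$ for an arbitrary $\nu$. Since $\mu^1$ is greedy, $T_\pi J\le TJ$. Hence, pointwise,
\[
T_\pi J^*-J^*\le TJ-J^*-\alpha P_\pi e=\alpha(\tilde P-P_\pi)e\le2\alpha\sigma\sqrt{P_\mu e^2}.
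\]
The last step applies Cauchy--Schwarz and \eqref{eq:sigma} to both $\tilde P-P_\mu$ and $P_\pi-P_\mu$.

The likelihood ratio of $(X_0,\dots,X_k)$ under $\pi$ relative to $\mu$ has second moment at most $(1+\sigma^2)^k$. Using $J^\pi-J^*=\sum_k\alpha^kP_\pi^k(T_\pi J^*-J^*)$ and Cauchy--Schwarz twice,
\begin{align*}
p^T(J^\pi-J^*)&\le2\sigma\sum_{k\ge0}\alpha^{k+1}(1+\sigma^2)^{k/2}\big(\E_\mu\, e(X_{k+1})^2\big)^{1/2}\\
&\le2\sigma\Big(\sum_{k\ge0}\frac{\alpha^{2k+2}(1+\sigma^2)^k}{K^{k+1}}\Big)^{1/2}\|e\|_\mu
=\frac{2\alpha\sigma\|e\|_\mu}{\sqrt{K-\alpha^2(1+\sigma^2)}} .
\end{align*}
The same argument applies to the other player. Adding the two bounds proves (c).

Next, let $\theta^\circ$ attain $\mathcal{E}$ and put $V_t=|\theta_t-\theta^\circ|^2$. Let $e_t$ and $z_t$ be the quantities of Lemma~\ref{lem:key} at iteration $t$. By \eqref{eq:mean},
\begin{equation}\label{eq:drift}
(\theta_t-\theta^\circ)^T\E[\xi_t\mid\F_t]=\langle e_t,g_t\rangle_{\mu_t}-\langle\Phi\theta^\circ-J^*,g_t\rangle_{\mu_t}\le-\frac{z_t^2}{\kappa}+\mathcal{E}z_t .
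\end{equation}
By \eqref{eq:moments} and the independence of the columns of $\Phi$, there is $c_1>0$ with $z_t\ge c_1\sqrt{V_t}-\mathcal{E}$. If $\mathcal{E}=0$, Lemma~\ref{lem:sa} gives $\theta_t\to\theta^*$, and (c) then gives $\gap(\mu_t)\to0$. This proves (a).

For general $\mathcal{E}$, \eqref{eq:moments} and \eqref{eq:drift} give, for some constant $C_1$,
\begin{equation}\label{eq:rec}
\E V_{t+1}\le\E V_t-2\gamma_t\E\big[z_t^2/\kappa-\mathcal{E}z_t\big]+C_1\gamma_t^2(1+\E V_t).
\end{equation}
Moreover,
\[
z_t^2/\kappa-\mathcal{E}z_t\ge z_t^2/(2\kappa)-\kappa\mathcal{E}^2/2\ge c_2V_t-C_2
\]
for positive constants $c_2,C_2$. Thus $\E V_{t+1}\le(1-c_2\gamma_t)\E V_t+C_3\gamma_t$ for large $t$, and so $\sup_t\E V_t<\infty$.

Let $Z_N^2=\sum_{t<N}\gamma_t\E z_t^2/\sum_{t<N}\gamma_t$. Summing \eqref{eq:rec} and applying Jensen's inequality gives $Z_N^2/\kappa\le\mathcal{E}Z_N+o(1)$. Hence $\limsup_N Z_N\le\kappa\mathcal{E}$. Since $\|e_t\|_{\mu_t}\le z_t$, this proves (b).
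\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
Eventually $K_t\ge4\alpha^2s^2$, so that $\kappa\le2$. Since $K_t\ge1$, the lower bound $d_{\min}$ for $K=1$ holds at every iteration. Thus \eqref{eq:drift} gives the first condition of Lemma~\ref{lem:sa}. Since $\tau\le n$, the second holds with $C_t=O(K_t^{2n})$, and $\sum_tK_t^{2n}\gamma_t^2<\infty$.
\end{proof}

\subsection{Failure below the threshold}

We first show that a mean update of the wrong sign can hold the iterates forever.

\begin{lemma}\label{lem:trap}
Let $r_0>0$ and $r_{t+1}=r_t+\zeta^2\gamma_t\chi_t$. Suppose that, whenever $r_t>0$, we have $|\chi_t|\le C(1+r_t)$ and $\E[\chi_t\mid\F_t]=F(r_t)$. Suppose also that $F\ge0$ on $(0,r_0]$, and that $C$ does not depend on $\zeta$. Then $\Pr(r_t>0\text{ for all }t)\to1$ as $\zeta\to0$.
\end{lemma}

\begin{proof}
Let $B=C(2+r_0)$, and take $\zeta$ so small that $\zeta^2\gamma_tB\le1$ for all $t$. The function $\psi(r)=\max(r_0-r,0)^2$ satisfies $\psi(r+h)\le\psi(r)+\psi'(r)h+h^2$.

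If $0<r_t\le r_0+1$, then $\psi'(r_t)F(r_t)\le0$, and so
\[
\E[\psi(r_{t+1})\mid\F_t]\le\psi(r_t)+\zeta^4\gamma_t^2B^2 .
\]
If $r_t>r_0+1$, then $r_{t+1}\ge r_t-(1+r_t)/(2+r_0)\ge r_0$, so the same inequality holds. Stop the process when it first becomes nonpositive. At that time $\psi\ge r_0^2$, while $\psi(r_0)=0$. The probability of ever stopping is therefore at most $\zeta^4B^2r_0^{-2}\sum_t\gamma_t^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
\emph{The transitions.} Trajectories start at the root, and leaves move to state $0$. Choose $\eta\in(0,1/2)$ with $(1-2\eta)^2=\sigma^2\eta(1-\eta)$. At an internal node, the \emph{good} action moves to the left child with probability $1-\eta$, and the \emph{bad} action does so with probability $\eta$. Otherwise the move is to the right child. Then \eqref{eq:sigma} holds, with equality for the two distinct actions.

Let $P^*$ and $P$ be the transition matrices of the good and the bad action. For a child $j$ of $i$, put $L_j=P^*_{ij}/P_{ij}$. Under $P$, this ratio has mean $1$ and variance $\sigma^2$.

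\emph{The feature.} Define
\[
y_h=(\alpha s)^{-h}\ \ (0\le h<H),\quad y_H=0,\qquad
x_0=0,\quad x_h=y_h\ \ (0<h<H),\quad x_H=\frac{2s}{s_-}(\alpha s)^{-H}.
\]
These numbers satisfy $y_h=\frac\alpha2(s_-x_{h+1}+s_+y_{h+1})$ for $h<H$.

At the root set $M=1$, $a=0$ and $b=y_0$. If $j$ has depth $h$ and parent $i$, set
\[
M(j)=M(i)\frac{L_j+\lambda}{s_+},\qquad a(j)=M(i)\,x_h\frac{L_j-\lambda}{s_-},\qquad b(j)=M(j)\,y_h .
\]
Then $M>0$. Under $P$ we have $\E M(X_h)^2=1$, and hence $\E a(X_h)^2=x_h^2$ and $\E b(X_h)^2=y_h^2$.

Let $f=(a+b)/2$ and $g=(b-a)/2$. At a node $i$ of depth $h<H$, the algebra of \eqref{eq:scatter} gives
\begin{equation}\label{eq:tight}
\alpha(P^*f+\lambda Pg)(i)=\frac\alpha2M(i)(s_-x_{h+1}+s_+y_{h+1})=b(i)=f(i)+g(i).
\end{equation}
At a leaf, the first and last expressions in \eqref{eq:tight} are both zero. At internal nodes we also have
\begin{equation}\label{eq:sign}
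((P^*-P)f)(i)=\frac{\sigma^2M(i)}{2}\Big(\frac{x_{h+1}}{s_-}+\frac{y_{h+1}}{s_+}\Big)>0 .
\end{equation}

\emph{The costs.} Give both actions the cost $c=\alpha P^*f-f$. By \eqref{eq:sign}, the unique greedy action for $J=rf$ at every internal node is the good one if $r<0$ and the bad one if $r>0$. In particular $T(-f)=c-\alpha P^*f=-f$. So $J^*=-f$, and the bad action is always suboptimal.

\emph{The dynamics.} Use the feature $\phi=\zeta f$, and write $J_t=r_tf$ with $r_t=\zeta\theta_t$. Then $r_{t+1}=r_t+\zeta^2\gamma_t\chi_t$, where $\chi_t=\xi_t/\zeta$. While $r_t>0$, we have $|\chi_t|\le C(1+r_t)$ with $C$ independent of $\zeta$, and the conditional mean of $\chi_t$ is $F(r_t)$. Here
\[
F(r)=\sum_{h=0}^H\omega_h\E\big[f(X_h)g_r(X_h)\big],\qquad g_r=(I-\alpha\lambda P)^{-1}(c+r\alpha Pf-rf),
\]
with the expectation taken under $P$.

Equation \eqref{eq:tight} says that $(I-\alpha\lambda P)g=c$, that is, $g_0=g$. Since $fg=(b^2-a^2)/4$,
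\[
F(0)=\frac14\sum_{h=0}^H\omega_h(y_h^2-x_h^2)=\frac14\big(\omega_0-\omega_Hx_H^2\big).
\]
This is positive by \eqref{eq:badweights}. As $F$ is affine, it is positive on some interval $[0,r_0]$ with $r_0>0$. Take $\theta_0=r_0/\zeta$ with $\zeta$ small, and apply Lemma~\ref{lem:trap}.
\end{proof}

The example can also be started at $\theta_0=0$. Subtracting $r_0\big(f(i)-\alpha\sum_jP_{ij}(u)f(j)\big)$ from each cost $c(i,u)$ shifts all value functions by $-r_0f$. After the same shift of the estimates, the greedy choices and the mean updates are unchanged.

\section{A Numerical Example}

The case $H=1$ can be checked by hand. Let $\alpha=\lambda=1$, and let states $1,2,3$ have costs $4,-9,1$. From the start state $1$, the good action moves to state $2$ with probability $0.9$, and the bad action does so with probability $0.1$. Otherwise the move is to state $3$. States $2$ and $3$ lead to termination.

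With $\phi=(4,9,-1)$ we have $J^*=-\phi$. For $\theta>0$ the bad action is greedy, its value function is $(4,-9,1)$, and the mean update is
\[
16(1-\theta)-9K(1+\theta).
\]
For $K=1$ this has a stable zero at $\theta=7/25$, although $\theta^*=-1$. The zero leaves the region $\theta>0$ when $K$ reaches $16/9$. Here $\sigma=8/3$, and the right side of \eqref{eq:badweights} is $\sigma^2/4=16/9$.

\section{Extensions}

We now remove the need for a model, then the weights, and then linearity.

\subsection{Sarsa($\lambda$) with $\epsilon$-greedy exploration}

Consider a finite-horizon MDP with $m$ actions per state, with the time included in the state. Let $\epsilon\in(0,1)$, and let $Q^*_\epsilon$ be the action-value function of the best $\epsilon$-greedy policy.

Form a new MDP whose states are the state-action pairs reachable from a fixed initial distribution of pairs. An action in the new MDP names a preferred action at each possible next state. The next pair is drawn by making the original transition and then acting $\epsilon$-greedily around the preferred action.

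The optimal value function of this MDP is $Q^*_\epsilon$. A greedy policy prefers the action with the smallest estimate, so it needs no model, and \eqref{eq:update} is Sarsa($\lambda$) with updates at the end of each episode. Two $\epsilon$-greedy distributions differ at no more than two actions, so \eqref{eq:sigma} holds with
\[
\sigma^2=(1-\epsilon)^2\Big(\frac m\epsilon+\frac1{1-\epsilon+\epsilon/m}\Big).
\]

\begin{corollary}
If the features span $Q^*_\epsilon$ and $K>\alpha^2s^2$, then weighted episodic Sarsa($\lambda$) converges to $Q^*_\epsilon$ almost surely. For $m=2$ the threshold is exact, even for deterministic MDPs.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:conv}(a). For the second, the costs in the proof of Theorem~\ref{thm:fail} do not depend on the action. We may therefore regard each node of that tree as a state-action pair, leading deterministically to a state whose two actions are the children of the node. Taking $\eta=\epsilon/2$ gives the required example.
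\end{proof}

\subsection{Start distributions and the role of acyclicity}

In this subsection we use the discounted setting of \cite{source}, with $\alpha<1$ and no terminal state, so that recurrent classes are allowed. Let $\tilde J_t(i)$ be the discounted return following the first visit to $i$ in iteration $t$. The unweighted first-visit update is
\begin{equation}\label{eq:first}
\theta_{t+1}=\theta_t+\gamma_t\sum_{i\text{ visited}}\phi(i)\big(\tilde J_t(i)-J_t(i)\big).
\end{equation}
Let $q_\mu(i)$ be the probability of ever visiting $i$. By the strong Markov property, the sum has conditional mean $\sum_iq_{\mu_t}(i)\phi(i)(J^{\mu_t}-J_t)(i)$.

Fix a directed graph $G$ on $S$ in which every vertex has a successor, and a set $D\subseteq S$. An \emph{instance on $(G,D)$} is a discounted game that uses only edges of $G$ and has a single action at each state outside $D$. Call $i\in D$ \emph{branching} if it has at least two successors in $G$. Loops count as cycles.

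\begin{theorem}\label{thm:graph}
\begin{enumerate}
\item[(a)] Suppose that no branching state lies on a cycle. There is a distribution $p$, depending only on $G$, such that \eqref{eq:first} gives $J_t\to J^*$ almost surely for every instance on $(G,D)$ and all features that span $J^*$.
\item[(b)] Suppose that some branching state lies on a cycle. Fix any $p$ satisfying Assumption~\ref{as:reach}, any step sizes and any $\beta>0$. There exist an MDP on $(G,D)$ satisfying Assumption~\ref{as:support}, a single feature that spans $J^*$, and an initial parameter, such that with probability at least $1-\beta$ every $\mu_t$ is suboptimal.
\end{enumerate}
\end{theorem}

Part (a) does not need Assumption~\ref{as:support}, so it includes deterministic games. With cluster indicators as features, it also allows aggregation of states at different depths.

\begin{proof}
(a) Contract the strongly connected components of $G$. Let $\ell(i)$ be the length of the longest path that ends at the component of $i$. Take $p(i)$ proportional to $(16n^4)^{\ell(i)}$. Since $\ell$ never decreases along an edge,
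\[
p(i)\le q_\mu(i)\le np(i).
\]

Let $\mu$ be greedy for $J$, and put $e=J-J^*$ and $b=J^\mu-J^*$. By Lemma~\ref{lem:mix},
\[
b=\sum_{k\ge0}\alpha^kP_\mu^k\Delta,\qquad \Delta=T_\mu J^*-J^*=\alpha(\tilde P-P_\mu)e .
\]
The function $\Delta$ vanishes at states that are not branching, because all actions there have the same transition law. A branching state is visited at most once, and all its successors have larger $\ell$. Hence
\[
|b(i)|\le2n\max_{j:\ell(j)>\ell(i)}|e(j)|,
\]
where an empty maximum is zero. It follows that
\[
\sum_iq_\mu(i)b(i)^2\le4n^3\sum_j e(j)^2\sum_{i:\ell(i)<\ell(j)}p(i)\le\frac14\sum_jp(j)e(j)^2\le\frac14\sum_jq_\mu(j)e(j)^2 .
\]
By Cauchy--Schwarz,
\[
\sum_iq_\mu(i)e(i)(b-e)(i)\le-\frac12\sum_ip(i)e(i)^2 .
\]
The left side is the inner product of $\theta-\theta^*$ with the mean update. The sum in \eqref{eq:first} has norm $O(1+|\theta_t|)$, so Lemma~\ref{lem:sa} applies.

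(b) Let the branching state $i$ lie on a simple cycle. Let $j$ be its successor on the cycle, and let $j'\ne j$ be another successor. Take $\eta\le1/4$ and $\alpha=1-\eta$.

At $i$, the bad action moves to $j$ with probability $1-\eta$, and the good action moves to $j'$ with probability $1-\eta$. All other states have one action. The other states of the cycle follow the cycle with probability $1-\eta$, or with probability $1$ if they have only one successor. In each case the remaining probability is spread evenly over the other successors. States off the cycle move to a uniformly chosen successor.

Let $P$ and $P^*$ be the transition matrices of the bad and the good policy. Put $f=1+\mathbf{1}_{\{j'\}}$, and use the costs $c=\alpha P^*f-f$. The function $\Delta=\alpha(P^*-P)f$ vanishes away from $i$, and $\Delta(i)\ge\alpha(1-2\eta)\ge3/8$. As in Theorem~\ref{thm:fail}, $J^*=-f$, and the bad action is the unique greedy action for $rf$ when $r>0$.

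The bad policy $\mu$ has $J^\mu=-f+b$, where $b=\sum_k\alpha^kP^k\Delta\ge0$. Counting only the trajectories that stay on the cycle,
\[
b(i)\ge\frac{3/8}{1-(1-\eta)^{2n}}\ge\frac{3}{16n\eta}.
\]
Also $q_\mu(i)\ge q_0$ for some $q_0>0$ independent of $\eta$. Indeed, the cycle is first reached by transitions that do not depend on $\eta$, and it is then followed to $i$ with probability at least $(3/4)^n$.

Use the feature $\zeta f$ and write $J_t=r_tf$. For $r\in(0,1]$, the function $F$ of Lemma~\ref{lem:trap} satisfies
\[
F(r)=\sum_{l\in S}q_\mu(l)f(l)\big(b(l)-(1+r)f(l)\big)\ge\frac{3q_0}{16n\eta}-8n .
\]
Choose $\eta$ so that this is positive, and apply Lemma~\ref{lem:trap} with $r_0=1$.
\end{proof}

\subsection{Nonlinear function approximation}

For Monte Carlo updates on acyclic graphs, the weights reduce the game to online regression. Reductions to online learning are familiar from policy search \cite{ross} and contextual bandits \cite{foster}. Here one regressor serves all depths and both players, and it has to compete only with $J^*$ or an approximation of it.

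At iteration $t$, an arbitrary learner chooses a bounded function $J_t$ from the past data. We play one trajectory under a greedy policy $\mu_t$ for $J_t$. Writing $R_k$ for the discounted return from time $k$, we give the learner the loss
\[
\mathcal{L}_t(J)=\sum_{k<\tau}K^k\big(J(X_k)-R_k\big)^2 .
\]

\begin{theorem}\label{thm:regret}
Suppose that Assumptions \ref{as:support} and \ref{as:finite}(a) hold and that $\sqrt K>\alpha(\sigma+\sqrt{1+\sigma^2})$. Let
\[
\rho'=\frac{\alpha\sigma}{\sqrt K-\alpha\sqrt{1+\sigma^2}},\qquad\kappa'=\frac{1+\rho'}{1-\rho'} .
\]
Let $J^\circ$ be a fixed function with $\sup_\mu\|J^\circ-J^*\|_\mu\le\mathcal{E}$. If $\E\sum_{t<N}(\mathcal{L}_t(J_t)-\mathcal{L}_t(J^\circ))\le\mathrm{Reg}_N$, where $\mathrm{Reg}_N\ge0$, then
\[
\Big(\frac1N\sum_{t<N}\E\|J_t-J^*\|_{\mu_t}^2\Big)^{1/2}\le\kappa'\mathcal{E}+\sqrt{\frac{\kappa'\,\mathrm{Reg}_N}{N}} .
\]
\end{theorem}

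\begin{proof}
Fix $t$, and put $\mu=\mu_t$, $e=J_t-J^*$, $b=J^\mu-J^*$ and $z_t=\|e-b\|_\mu$. For $\lambda=1$ we have $g=b-e$, and \eqref{eq:scatter} can be rearranged as
\[
b(i)=\alpha\sum_j(P_\mu)_{ij}\big[(L_{ij}-1)(e-b)(j)+L_{ij}b(j)\big].
\]
Cauchy--Schwarz and \eqref{eq:shift} give
\[
\|b\|_\mu\le\frac{\alpha}{\sqrt K}\big(\sigma z_t+\sqrt{1+\sigma^2}\,\|b\|_\mu\big).
\]
Thus $\|b\|_\mu\le\rho'z_t$ and $\|e\|_\mu\le(1+\rho')z_t$. The returns are unbiased for $J^\mu$, so
\[
\E[\mathcal{L}_t(J_t)-\mathcal{L}_t(J^\circ)\mid\F_t]=\|J_t-J^\mu\|_\mu^2-\|J^\circ-J^\mu\|_\mu^2\ge z_t^2-(\mathcal{E}+\rho'z_t)^2 .
\]
Let $Z^2=N^{-1}\sum_{t<N}\E z_t^2$. Averaging and applying Jensen's inequality,
\[
\big((1-\rho')Z-\mathcal{E}\big)\big((1+\rho')Z+\mathcal{E}\big)\le\mathrm{Reg}_N/N .
\]
Hence
\[
Z\le\frac{\mathcal{E}}{1-\rho'}+\sqrt{\frac{\mathrm{Reg}_N}{N(1-\rho'^2)}} .
\]
Multiplying by $1+\rho'$ finishes the proof.
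\end{proof}

For example, suppose that $J^*$ belongs to a finite class $\mathcal{J}$, that all functions in $\mathcal{J}$ and all returns lie in $[-1,1]$, and that $\tau\le H$. Put $W=\sum_{k<H}K^k$. Then $\exp(-\mathcal{L}_t/(8W))$ is concave on the convex hull of $\mathcal{J}$. The exponentially weighted average forecaster therefore has regret at most $8W\ln|\mathcal{J}|$ \cite[Chapter 3]{cbl}. By Theorem~\ref{thm:regret} and Theorem~\ref{thm:conv}(c), whose proof uses only $K>\alpha^2(1+\sigma^2)$,
\[
\frac1N\sum_{t<N}\E\gap(\mu_t)\le4\alpha\sigma\sqrt{\frac{8\kappa'W\ln|\mathcal{J}|}{\big(K-\alpha^2(1+\sigma^2)\big)N}} .
\]
This bound does not depend on the number of states, and every game may start from the same position. It is exponential in $H$ when $K>1$.

\section{Conclusions}

When only $J^*$ is representable, convergence of OPI with shared linear features is guaranteed if the weights grow along the trajectory at a rate above $\alpha^2s^2$, and it can fail at every smaller rate. Acyclicity does not make the unweighted algorithm converge, but it allows the rate to be chosen freely. For first-visit updates, the absence of branching decisions on cycles is exactly what allows a start distribution to take the place of the weights.

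Our results concern deterministic step sizes and updates made at the end of each trajectory. Theorem~\ref{thm:fail} applies to weights that depend only on the position in the trajectory. It remains open whether weights chosen from the observed data can guarantee convergence with a much smaller range.

\end{document}
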